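\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\doo}{do}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Past}{Past}
\newcommand{\aff}[3]{#1\vDash #2\,|\,\doo(#3)}
\newcommand{\infl}{\mathrel{\triangleright}}
\newcommand{\Fut}{\bar{\mathcal F}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\Irr}[1]{\textup{Irred}$_{#1}$}

\title{Beyond Conicality: Causal Inference and No Superluminal Signalling Align for Causal Models in Every Space-time}
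\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An experiment can be ordered in two ways: by what interventions reveal about cause and effect, and by the light cones of space-time. Grothus and Vilasini showed that no superluminal signalling (NSS) aligns these orders on irreducible signalling relations, provided that either the space-time embedding is conical and non-degenerate, or the causal model is free of a certain kind of fine-tuning. First, we remove both provisos. For every causal model with finitely many finite-valued observed variables, embedded in any partially ordered space-time, the alignment is \emph{equivalent} to NSS. Second, we show that the correspondence is exact for the theory-independent causal models of the affects framework. A variable is a cause of a set $Y$ in all models reproducing given interventional data if and only if its future contains the joint future of $Y$ in all embeddings obeying NSS. For data with an acyclic explanation, the same equivalence holds between acyclic models and non-degenerate embeddings in Minkowski space-time with $d\ge2$ spatial dimensions. Finally, we prove that a non-degenerate embedding is conical exactly when it respects all such inferences made under the assumption of acyclicity, and exactly when the alignment extends to lists of signalling relations that need not come from a causal model.
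\end{abstract}

\tableofcontents

\section{Introduction}

To explain an observation causally is to say which actions would have changed it. Causal models make this precise through directed graphs and interventions \cite{Pearl}, and they have been extended to quantum and post-quantum theories \cite{HLP}. Relativity offers a second account, in which the causal order of events is read off from light cones. The \emph{affects framework} of Vilasini and Colbeck \cite{VC} connects the two. It describes signalling by affects relations, places the observed variables in a partially ordered space-time, and expresses no superluminal signalling (NSS) as a compatibility condition between these structures.

The connection is delicate because fine-tuned mechanisms can hide causation from observation \cite{WS}. In jamming \cite{GPR}, a variable changes the correlation between two others without changing either marginal, and NSS allows it to be space-like separated from both. In 1+1-Minkowski space-time, NSS even permits causal loops that can be detected by interventions \cite{VCL}. One may therefore ask how far the order obtained by causal inference has to agree with the order imposed by NSS.

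The main result of Grothus and Vilasini \cite{GV} addresses this question. Suppose that $X$ signals to $Y$ given interventions on $Z$, and that no part of $X$ or $Z$ is redundant. Then each variable in $X$ or $Z$ is a cause of $Y$. They show that NSS also places the joint future of $Y$ inside the future of each of these variables, under either of two hypotheses. The first is that the embedding is non-degenerate and \emph{conical}, meaning that a joint future determines the points that shape it. The second is that the model has no clustered higher-order signalling, a form of fine-tuning that occurs already in the one-time pad. They also give a list of affects relations in 1+1 dimensions for which the conclusion fails, leaving open whether a causal model generates it.

Later work keeps the geometric hypothesis. The alignment for conical embeddings is the first step in the no-go theorem for affects causal loops in \cite{GV2}. Ling and Paganini \cite{LP} enlarge the supply of conical space-times to all causally simple, future cohesive ones of dimension at least three, with their own convention for empty joint futures. They also show that 2+1-dimensional de Sitter space is not conical. For general fine-tuned models, the existing theorems thus leave out even some globally hyperbolic space-times.

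In this work we show that \emph{causal models need neither hypothesis}. The alignment holds for every embedding in every space-time that satisfies NSS, and it is equivalent to NSS. The argument is short, and it runs as follows. Bob collects $Y$ at a point $q$. If he can learn about the interventions on $Z$ only later, it seems that $X$ could lie outside the past of $q$. But compare two experiments, intervening on $X$ and $Z$ or on $Z$ alone, with a third that retains only the interventions in the past of $q$. If the first two give different statistics for $Y$, then one of them differs from the third, and Bob sees that difference at $q$. A list of affects relations can omit the third experiment, whereas a causal model cannot.

We then ask whether the two kinds of constraints are actually the same, and find that they are within the theory-independent framework. The comparison also shows what conicality does: it is the space-time counterpart of the assumption that the causal structure is acyclic.

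Several ingredients come from earlier work. Testing no-signalling at a point where outcomes are gathered is the approach of \cite{HR,Eck}, and describing causal constraints by down-sets is central to \cite{GP}. Our examples are parity versions of the jamming models of \cite{GPR,VC}. Our reformulation of conicality is an instance of the theory of convex geometries \cite{EJ}.

\section{Summary of contributions}

The affects relation $\aff XYZ$ says that intervening on $X$ changes the distribution of $Y$ while $Z$ is held fixed by intervention. We write $\Fut(Y)$ for the joint future of the variables in $Y$. Section~\ref{sec:review} gives the definitions.

\medskip\noindent
{\bf I. Influence, autonomy and causal inference.}
A variable $e$ \emph{influences} $Y$ if $\aff eYZ$ for some $Z$. A set is \emph{autonomous} if interventions outside it never change its statistics. Lemma~\ref{lem:aut} characterizes autonomous sets both by influences and by irreducible affects relations. Theorem~\ref{thm:complete} then determines exactly which cause relations among the observed variables can explain given interventional data, in the theory-independent sense of \cite{VC}.

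\medskip\noindent
{\bf II. Joint futures as a closure operation.}
An embedding defines a closure operation on sets of variables. For non-degenerate embeddings, conicality is the anti-exchange property of this closure (Lemma~\ref{lem:conical}). Every failure of conicality therefore has a simple witness, from which we build counterexamples.

\medskip\noindent
{\bf III. The correspondence in every space-time.}
For a relation $\aff XYZ$ irreducible in $X$ and $Z$, and for $e\in X\cup Z$, the correspondence of \cite{GV} reads
\begin{equation}\label{eq:corr}
\begin{aligned}
&\text{causal inference:} && e\text{ is a cause of }Y,\\
&\text{NSS:} && \Fut(Y)\subseteq\Fut(e).
\end{aligned}
\end{equation}
The first line always holds \cite[Section~4.3]{GV}. Our results on the second are the following.
\begin{enumerate}[(1)]
\item For any causal model and any embedding, NSS holds if and only if the second line holds for all such relations (Theorem~\ref{thm:main}). For causal models, this removes conicality and non-degeneracy from \cite[Theorem~6.3]{GV} and the absence of clustering from \cite[Theorem~6.4]{GV}. The conclusion is optimal, has an approximate version with a sharp constant, and extends to conditional relations.
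\item For any $e\notin Y$, the first line holds in all theory-independent explanations of given data if and only if the second holds in all embeddings obeying NSS (Theorem~\ref{thm:exact}). If the data has an acyclic explanation, the same is true for acyclic explanations and non-degenerate conical embeddings (Theorem~\ref{thm:acyclic}). The two answers are the least and the greatest fixed point of one map.
\item Theorem~6.3 of \cite{GV} also covers lists of relations that come from no causal model. In that generality, conicality of a non-degenerate embedding is necessary as well as sufficient (Theorem~\ref{thm:role}).
\end{enumerate}

\section{Review of the affects framework}\label{sec:review}

Throughout, $S$ is a finite set of observed random variables with finite ranges. We write $XY$ for $X\cup Y$, identify $e$ with $\{e\}$, and read $XZ\setminus s$ as $(X\cup Z)\setminus s$.

\subsection{Causal models and interventional data}

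For $U\subseteq S$ and a value $u$ of $U$, let $P(\,\cdot\,\|\,u)$ be the distribution of $S$ when $U$ is set to $u$ by intervention, so that $U=u$ with certainty. In \cite{GV} it is written $P_{\cG_{\doo(U)}}(\,\cdot\,|\,U=u)$. The family $P$ of these distributions, for all $U$ and $u$, is the \emph{interventional data}. The case $U=\emptyset$ is passive observation.

A \emph{causal model} consists of such data and a directed graph $\cG$ on $S$ and possibly further, unobserved nodes. The graph may have cycles. The requirement is that d-separation implies conditional independence, with and without interventions; Appendix~\ref{app:model} states it precisely. No mechanisms of a particular theory are assumed. We call $\cG$ an \emph{explanation} of $P$.

A variable $e\notin Y$ is a \emph{cause} of $Y$ if $\cG$ has a directed path from $e$ to an element of $Y$. For $v,w\in S$ we write $v\le_\cG w$ if $v=w$ or $v$ is a cause of $w$. This is a preorder, and it is a partial order when $\cG$ is acyclic.

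\subsection{Affects relations and irreducibility}

For disjoint $Y,U\subseteq S$, let $P^Y_U$ be the function that takes a value of all of $S$, restricts it to a value $u$ of $U$, and returns the distribution $P(Y\|u)$. For fixed $Y$ these functions have a common domain, so any two can be compared.

\begin{definition}[Affects relations \cite{VC}]
For disjoint $X,Y,Z\subseteq S$ with $X,Y\ne\emptyset$, we write
\[
\aff XYZ\qquad\text{if}\qquad P^Y_{XZ}\ne P^Y_Z .
\]
\end{definition}

\begin{definition}[Irreducibility \cite{VC,GV}]\label{def:irr}
A relation $\aff XYZ$ is
\begin{itemize}
\item \Irr1 if $\aff sY{XZ\setminus s}$ for every non-empty $s\subseteq X$;
\item \Irr3 if, for every non-empty $s\subseteq Z$, we have $\aff sY{XZ\setminus s}$ or $\aff sY{Z\setminus s}$.
\end{itemize}
\end{definition}

As in \cite{GV}, when a causal model is given, these notions refer to all of its affects relations. They also make sense for a bare \emph{list} of expressions $\aff XYZ$, where a relation holds precisely when it is listed. We say explicitly when we mean a list.

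\section{Characterization of signalling by influence and autonomy}\label{sec:signalling}

\subsection{Autonomous sets}

\begin{definition}[Influence]
Let $Y\ne\emptyset$ and $e\notin Y$. We say that $e$ \emph{influences} $Y$, written $e\infl Y$, if $\aff eYZ$ for some $Z$.
\end{definition}

The next lemma collects facts about irreducibility that are essentially in \cite[Section~4]{GV}.

\begin{lemma}\label{lem:irr}
For any interventional data, the following hold.
\begin{enumerate}[(a)]
\item If $\aff XYZ$ is \Irr1, every $e\in X$ influences $Y$. If it is \Irr3, every $e\in Z$ influences $Y$.
\item If $\aff XYZ$, there is a non-empty $X'\subseteq X$ such that $P^Y_{X'Z}=P^Y_{XZ}$ and the relation $\aff{X'}YZ$ holds and is \Irr1.
\item If $e\infl Y$, there is a $Z$ such that $\aff eYZ$ holds and is \Irr1 and \Irr3.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take $s=e$ in Definition~\ref{def:irr}.

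For (b), choose $X'\subseteq X$ minimal with $P^Y_{X'Z}=P^Y_{XZ}$. It is non-empty because $P^Y_Z\neq P^Y_{XZ}$. By minimality, $P^Y_{X'Z\setminus s}\ne P^Y_{X'Z}$ for every non-empty $s\subseteq X'$.

For (c), choose $Z$ minimal with $P^Y_{eZ}\ne P^Y_Z$. For non-empty $s\subseteq Z$ we have $P^Y_{eZ\setminus s}=P^Y_{Z\setminus s}$. Hence $P^Y_{eZ}\ne P^Y_{eZ\setminus s}$ or $P^Y_Z\ne P^Y_{Z\setminus s}$, which is \Irr3. A relation whose first argument is a single variable is always \Irr1.
\end{proof}

\begin{definition}[Autonomy]
A set $A\subseteq S$ is \emph{autonomous} if $P^Y_U=P^Y_{U\cap A}$ for all non-empty $Y\subseteq A$ and all $U\subseteq S\setminus Y$.
\end{definition}

\noindent{\bf Operational motivation.}
Consider an agent who sees the variables in $A$ and knows which interventions were made on them. Autonomy says that this agent learns nothing about interventions elsewhere, including whether any took place.

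\begin{lemma}\label{lem:aut}
For any interventional data and any $A\subseteq S$, the following are equivalent.
\begin{enumerate}[(1)]
\item $A$ is autonomous.
\item If $e\infl Y$ and $Y\subseteq A$, then $e\in A$.
\item If $\aff XYZ$ is \Irr1 and $YZ\subseteq A$, then $X\subseteq A$.
\end{enumerate}
In particular, $\emptyset$ and $S$ are autonomous, and so is every intersection of autonomous sets.
\end{lemma}
\begin{proof}
$(1)\Rightarrow(2)$. Let $Y\subseteq A$ and $e\notin A$. For every $Z$ disjoint from $eY$, the sets $eZ$ and $Z$ have the same intersection with $A$. Thus
\begin{equation}\label{eq:key}
P^Y_{eZ}=P^Y_{Z\cap A}=P^Y_Z,
\end{equation}
and $e$ does not influence $Y$.

$(2)\Rightarrow(3)$. This follows from Lemma~\ref{lem:irr}(a).

$(3)\Rightarrow(1)$. Suppose that $Y\subseteq A$ and $P^Y_U\ne P^Y_{U\cap A}$. Then $\aff{U\setminus A}Y{U\cap A}$. Lemma~\ref{lem:irr}(b) gives an \Irr1 relation $\aff{X'}Y{U\cap A}$ with $\emptyset\ne X'\subseteq U\setminus A$, contradicting (3).

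The last assertion is immediate from (2).
\end{proof}

Condition (3) only concerns relations whose third argument lies in $A$. Condition (2) places no restriction on the third argument. This gain will replace the geometric hypothesis of \cite{GV}.

\subsection{Complete causal inference from influences}

Every influence reveals a cause. The next theorem shows that, in the theory-independent framework, the data imposes no other constraint on $\le_\cG$. For statements about $\le_\cG$, this answers the completeness question raised in \cite[Section~7.1]{GV}. A different notion of completeness, in which the model and the ranges of its variables are unknown, is discussed in \cite{Thesis,GV2}. Here all the distributions are fixed. Recall that a \emph{down-set} of a preorder is a set that contains $v$ whenever it contains some $w\ge v$.

\begin{theorem}[Completeness]\label{thm:complete}
For interventional data $P$ and a preorder $\le$ on $S$, the following are equivalent.
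\begin{enumerate}[(1)]
\item $P$ has an explanation $\cG$ for which $\le_\cG$ equals $\le$.
\item Whenever $e\infl Y$, we have $e\le y$ for some $y\in Y$.
\item Every down-set of $\le$ is autonomous.
\end{enumerate}
If these hold and $\le$ is a partial order, $\cG$ can be chosen acyclic.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:4}.
\end{proof}

To combine influences, fix a non-empty $Y\subseteq S$ and define, for $A\subseteq S$,
\[
\Phi_Y(A):=Y\cup\{v\in S: v\infl Y'\text{ for some }Y'\subseteq A\}.
\]
This map is monotone. By the Knaster--Tarski theorem \cite{Tarski} it has a least fixed point $\mu(Y)$, which is the smallest $A$ with $\Phi_Y(A)\subseteq A$. It also has a greatest fixed point $\nu(Y)$, which is the largest $A$ with $A\subseteq\Phi_Y(A)$. They are computed by iterating $\Phi_Y$ from $\emptyset$ and from $S$ respectively. By Lemma~\ref{lem:aut} both are autonomous, and $\mu(Y)$ is the smallest autonomous set containing $Y$.

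\begin{lemma}\label{lem:chain}
If $P$ has an acyclic explanation, there is a total order on $S$ in which every initial segment is autonomous and $\nu(Y)$ is an initial segment.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:4}.
\end{proof}

\subsection{Parity models}

Let $E,K\subseteq S$ be disjoint and non-empty, and fix $k_0\in K$. In the \emph{parity model} $\Pi(E;K)$ all observed variables are bits. An unobserved node holds independent uniform bits $\lambda_v$ for $v\in S\setminus k_0$, and
\[
v=\lambda_v\quad(v\ne k_0),\qquad\qquad
k_0=\bigoplus_{e\in E}e\ \oplus\bigoplus_{k\in K\setminus k_0}\lambda_k .
\]
This is a classical acyclic model. It shares the parity of $E$ as a secret among the variables of $K$.

\begin{lemma}\label{lem:parity}
In $\Pi(E;K)$, the relation $\aff XYZ$ holds if and only if $K\subseteq Y$, $E\subseteq XYZ$ and $X\cap E\ne\emptyset$. Consequently, $e\infl Y$ if and only if $e\in E\setminus Y$ and $K\subseteq Y$.
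\end{lemma}
\begin{proof}
See Appendix~\ref{app:4}.
\end{proof}

\begin{example}[The two fixed points can differ]\label{ex:two}
Let $K\ne\emptyset$ and let $a,b\notin K$ be distinct. Make each variable a pair of bits. Run $\Pi(a;Kb)$ on the first bits and, independently, $\Pi(b;Ka)$ on the second bits, with the same $k_0\in K$. The result is classical and acyclic. Two product distributions agree exactly when their factors do, so the influences are those of the two factors:
\[
a\infl Y\ \text{ for }Kb\subseteq Y\subseteq S\setminus a,\qquad\quad
b\infl Y\ \text{ for }Ka\subseteq Y\subseteq S\setminus b .
\]
Hence $\mu(K)=K$, while $\nu(K)=Kab$.
\end{example}

\section{Space-time and the closure of joint futures}\label{sec:spacetime}

A \emph{space-time} is a partially ordered set $(\cT,\preceq)$. An \emph{embedding} is a map $O:S\to\cT$, and it is \emph{non-degenerate} if it is injective. For $Y\subseteq S$ and $q\in\cT$, put
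\begin{align*}
\Past(q)&:=\{v\in S:O(v)\preceq q\},\\
\Fut(Y)&:=\{q\in\cT:Y\subseteq\Past(q)\},\\
\cl(Y)&:=\{e\in S:\Fut(Y)\subseteq\Fut(e)\}.
\end{align*}
The joint future $\Fut(Y)$ is denoted $\bar{\mathcal F}_s(\mathcal Y)$ in \cite{GV}. The map $\cl$ is monotone, $Y\subseteq\cl(Y)$, and $\Fut(\cl(Y))=\Fut(Y)$. It is therefore a closure operation, and we call $K$ \emph{closed} if $\cl(K)=K$.

\begin{definition}[Conicality \cite{GV}]
For $L\subseteq S$, let $\spann(L)$ be the union of the minimal subsets $L'\subseteq L$ with $\Fut(L')=\Fut(L)$. A non-degenerate embedding is \emph{conical} if, for all $L_1,L_2\subseteq S$,
\[
\Fut(L_1)=\Fut(L_2)\quad\Longrightarrow\quad\spann(L_1)=\spann(L_2).
\]
\end{definition}

Every non-degenerate embedding in $d$+1-Minkowski space-time with $d\ge2$ is conical \cite[Lemma~5.4]{GV}; see also \cite{LP}.

Call $(K,a,b)$ an \emph{exchange triple} if $K\subseteq S$, the variables $a,b\notin\cl(K)$ are distinct, and $\Fut(Ka)=\Fut(Kb)$. In a non-degenerate embedding such a $K$ is non-empty, since $\Fut(a)=\Fut(b)$ would force $O(a)=O(b)$.

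\begin{lemma}\label{lem:conical}
For a non-degenerate embedding, the following are equivalent.
\begin{enumerate}[(1)]
\item The embedding is conical.
\item There is no exchange triple.
\item If $Y,B\subseteq S$ are disjoint and $e\in\cl(YB\setminus e)$ for all $e\in B$, then $B\subseteq\cl(Y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:5}.
\end{proof}

Condition (2) is the anti-exchange axiom, and the lemma adapts standard characterizations of convex geometries \cite{EJ}. The implication $(1)\Rightarrow(3)$ is also \cite[Lemma~A.6]{GV2}.

\section{Compatibility of causal models with space-time}\label{sec:compat}

\subsection{The compatibility condition}

The receiver of a signal $\aff XYZ$ needs access to both $Y$ and $Z$. NSS is accordingly formalized as follows.

\begin{definition}[Compatibility \cite{VC,GV}]\label{def:compat}
Interventional data, or a list of affects relations, is \emph{compatible} with an embedding if every one of its \Irr1 relations $\aff XYZ$ satisfies $\Fut(YZ)\subseteq\Fut(X)$.
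\end{definition}

\subsection{The correspondence without conicality or restrictions on clustering}

We can now state our main result.

\begin{theorem}[Correspondence in every space-time]\label{thm:main}
Consider any causal model and any embedding, possibly degenerate, in any space-time $\cT$. The following are equivalent.
\begin{enumerate}[(i)]
\item The interventional data of the model is compatible with the embedding.
\item Every relation $\aff XYZ$ that is \Irr1 and \Irr3 satisfies
\begin{equation}\label{eq:main}
\Fut(Y)\subseteq\Fut(X)\cap\Fut(Z).
\end{equation}
\item Whenever $e\infl Y$, we have $\Fut(Y)\subseteq\Fut(e)$.
\item For every $q\in\cT$, the set $\Past(q)$ is autonomous.
\end{enumerate}
\end{theorem}
\begin{proof}
The inclusion $\Fut(YZ)\subseteq\Fut(X)$ says that, for each $q$, if $YZ\subseteq\Past(q)$ then $X\subseteq\Past(q)$. So (i) says that every set $\Past(q)$ satisfies condition (3) of Lemma~\ref{lem:aut}. In the same way, (iii) says that every set $\Past(q)$ satisfies condition (2). That lemma therefore makes (i), (iii) and (iv) equivalent.

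Assume (iii), and let $\aff XYZ$ be \Irr1 and \Irr3. By Lemma~\ref{lem:irr}(a), every $e\in XZ$ influences $Y$, so $\Fut(Y)\subseteq\Fut(e)$. Intersecting over $e$ gives (ii).

Assume (ii), and let $e\infl Y$. Applying \eqref{eq:main} to the relation provided by Lemma~\ref{lem:irr}(c) gives (iii).
\end{proof}

\begin{example}[The apparent counterexample]
Example~11 of \cite{GV} lists affects relations among four variables, including $\aff XY{Z_1Z_2}$. They are embedded in 1+1-Minkowski space-time with $\Past(O(Y))=\{Z_1,Y\}$. The list is compatible and violates \eqref{eq:main}. In a causal model, however, $P^Y_{XZ_1Z_2}\ne P^Y_{Z_1Z_2}$ forces one of these two functions to differ from $P^Y_{Z_1}$. Thus
\[
\aff{Z_2}Y{Z_1}\qquad\text{or}\qquad\aff{XZ_2}Y{Z_1}.
\]
Neither relation is listed, and each is a signal that can be read at $O(Y)$ and is sent from outside its past. The example is valid as a statement about lists. But no causal model generates exactly that list, and no causal model whose relations include it is compatible with that embedding.
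\end{example}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses only the interventional data. It is unaffected if d-separation is replaced by another graph separation criterion. Nor does it use the order on $\cT$. One may assign an arbitrary region of accessibility $R_v\subseteq\cT$ to each variable and put $\Past(q)=\{v:q\in R_v\}$.
\end{remark}

An irreducible relation imposes no condition on the embedding beyond \eqref{eq:main}. In statements that fix an embedding and vary the model, the ranges of the variables may vary too.

\begin{proposition}[Optimality]\label{prop:opt}
Fix an embedding and disjoint $X,Y,Z\subseteq S$ with $X,Y\ne\emptyset$. There is a compatible causal model in which $\aff XYZ$ holds and is \Irr1 and \Irr3 if and only if \eqref{eq:main} holds. The model can then be chosen classical and acyclic.
\end{proposition}
\begin{proof}
Necessity is Theorem~\ref{thm:main}. For sufficiency, take $\Pi(XZ;Y)$. By Lemma~\ref{lem:parity}, $\aff sY{XZ\setminus s}$ for every non-empty $s\subseteq XZ$. So the relation holds and is \Irr1 and \Irr3. Every influence $e\infl Y'$ has $e\in XZ$ and $Y\subseteq Y'$, whence $\Fut(Y')\subseteq\Fut(Y)\subseteq\Fut(e)$. The model is compatible by Theorem~\ref{thm:main}.
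\end{proof}

Experiments can verify NSS only approximately. Define the \emph{strength} of $\aff XYZ$ as the largest total variation distance between $P(Y\|xz)$ and $P(Y\|z)$, over all values $x$ and $z$.

\begin{proposition}[Stability]\label{prop:stable}
Fix a causal model and an embedding. Suppose that every \Irr1 relation $\aff XYZ$ with $\Fut(YZ)\not\subseteq\Fut(X)$ has strength at most $\varepsilon$. Then every relation $\aff eYZ$ with $e\in S$ and $\Fut(Y)\not\subseteq\Fut(e)$ has strength at most $2\varepsilon$. For each $0<\varepsilon\le\frac12$, this bound is attained by a classical model on three bits.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:6}.
\end{proof}

\subsection{The correspondence is exact}

Theorem~\ref{thm:main} treats one relation at a time. We next compare all statements of the two forms in \eqref{eq:corr} that follow from the full data. In this subsection, $Y\subseteq S$ is non-empty and $e\in S\setminus Y$.

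\begin{theorem}[General explanations and general space-times]\label{thm:exact}
For any interventional data $P$, the following are equivalent.
\begin{enumerate}[(a)]
\item $e$ is a cause of $Y$ in every explanation of $P$.
\item $\Fut(Y)\subseteq\Fut(e)$ for every embedding, in any space-time, that is compatible with $P$.
\item $e\in\mu(Y)$.
\end{enumerate}
If $P$ has a compatible non-degenerate embedding, (b) may be restricted to non-degenerate embeddings.
\end{theorem}

\begin{theorem}[Acyclic explanations and conical space-times]\label{thm:acyclic}
Suppose that $P$ has an acyclic explanation, and fix $d\ge2$. The following are equivalent.
\begin{enumerate}[(a)]
\item $e$ is a cause of $Y$ in every acyclic explanation of $P$.
\item $\Fut(Y)\subseteq\Fut(e)$ for every non-degenerate conical embedding compatible with $P$.
\item $\Fut(Y)\subseteq\Fut(e)$ for every non-degenerate embedding in $d$+1-Minkowski space-time compatible with $P$.
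\item $e\in\nu(Y)$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:6}. They rest on the fact that Theorems~\ref{thm:complete} and~\ref{thm:main} ask for the same property, autonomy, of the down-sets of a graph and of the pasts of space-time points. A chain of autonomous sets therefore yields both an explanation and a compatible embedding.

Example~\ref{ex:two} shows how the two theorems differ. There, $a$ is a cause of $Kb$ and $b$ is a cause of $Ka$. We may conclude that $a$ is a cause of $K$, unless $a$ and $b$ cause each other. Likewise, NSS gives $\Fut(Ka)=\Fut(Kb)$. We may conclude that $\Fut(K)\subseteq\Fut(a)$, unless $(K,a,b)$ is an exchange triple. Acyclicity excludes the first exception and conicality excludes the second. No weaker geometric condition will do.

\begin{theorem}[The role of conicality]\label{thm:role}
For a non-degenerate embedding, the following are equivalent.
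\begin{enumerate}[(1)]
\item The embedding is conical.
\item For all compatible data $P$ with an acyclic explanation, $\Fut(Y)\subseteq\Fut(e)$ whenever $e$ is a cause of $Y$ in every acyclic explanation of $P$.
\item In every compatible list, each relation that is \Irr1 and \Irr3 satisfies \eqref{eq:main}.
\item For every causal model, if the relations with $|X|=1$ satisfy the condition of Definition~\ref{def:compat}, then the model is compatible.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:6}.
\end{proof}

The implications $(1)\Rightarrow(3)$ and $(1)\Rightarrow(4)$ are due to \cite[Theorem~6.3 and Appendices~F, G]{GV}. Our additions are their converses and the equivalence with (2).

\subsection{Extension to conditional affects relations}

A conditional relation $\aff XYZ,W$ compares the two distributions of $Y$ after conditioning both on a value of a further, disjoint set $W$. Its irreducibility is defined by appending $W$ to every relation in Definition~\ref{def:irr} \cite[Appendix~E]{GV}.

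\begin{corollary}\label{cor:cond}
Let a causal model be compatible with an embedding in any space-time, and let $\aff XYZ,W$ hold. If this relation is \Irr1, then $\Fut(YW)\subseteq\Fut(X)$. If it is \Irr3, then $\Fut(YW)\subseteq\Fut(Z)$.
\end{corollary}
\begin{proof}
Take $e\in X$ in the first case and $e\in Z$ in the second. Irreducibility gives $\aff eY{Z'},W$ for some $Z'$. Equal joint distributions of $YW$ have equal conditionals, so $P^{YW}_{eZ'}\ne P^{YW}_{Z'}$. Thus $e\infl YW$, and Theorem~\ref{thm:main}(iii) applies.
\end{proof}

The exceptional situation described in \cite[Corollary~6.5]{GV} therefore never arises for a compatible causal model. The inclusion of futures in \cite[Lemma~A.7]{GV2} also holds without conicality.

\section{Conclusions}

For causal models, the alignment \eqref{eq:corr} on irreducible relations is a reformulation of NSS. It is independent of the geometry of space-time and of fine-tuning. If an intervention on a single variable changes the statistics of $Y$, given any other interventions, then it lies in the past of every point where $Y$ can be collected. Within the theory-independent framework, causal inference and NSS moreover force exactly the same pairs $(e,Y)$. Conicality enters when the causal structure is assumed acyclic: for non-degenerate embeddings, it is necessary and sufficient for the additional inferences to be reflected in space-time.

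\subsection{Open questions}

\paragraph{Mechanisms of a given theory.}
The explanations built for Theorem~\ref{thm:complete} satisfy the d-separation requirement, but we do not claim that classical or quantum mechanisms realize them. Fixing such a theory leaves Theorem~\ref{thm:main} intact, while it may allow more causes to be inferred than in Theorems~\ref{thm:exact} and~\ref{thm:acyclic}. Do those inferences have a space-time counterpart?

\paragraph{A fixed non-conical space-time.}
Take data with an acyclic explanation, and consider the variables $e$ with $\Fut(Y)\subseteq\Fut(e)$ in all compatible non-degenerate embeddings in 1+1-Minkowski space-time. Our proofs place this set between $\mu(Y)$ and $\nu(Y)$. We have not determined it.

\appendix

\section{Details of the causal modelling framework}\label{app:model}

A \emph{walk} in a directed graph may traverse arrows in either direction and may repeat nodes and arrows. A \emph{path} is a walk without repeated nodes. An interior occurrence of a node is a \emph{collider} if both adjacent arrows point into it. A walk is \emph{open} given a set $Z$ if every collider is in $Z$ or has a descendant in $Z$, and no interior non-collider is in $Z$. For disjoint $X,Y,Z$, the sets $X$ and $Y$ are \emph{d-separated} given $Z$ if no open path joins them.

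Interventions are represented by additional nodes, as in \cite{Pearl,VC}. For $I\subseteq S$, form $\cG^I$ from $\cG$ by deleting all arrows into $I$ and then giving each $v\in S$ a new parent $\iota_v$. The variable $\iota_v$ takes values in the range of $v$. If $v\notin I$, it may also take the value \emph{idle}. Draw the $\iota_v$ independently, and then draw $S$ from $P(\,\cdot\,\|\,u)$, where $u$ consists of the values that are not idle.

\begin{definition}[Causal model]\label{def:model}
The pair $(\cG,P)$ is a \emph{causal model} if, for every $I$ and all distributions of the $\iota_v$, each d-separation in $\cG^I$ between sets of observed and intervention nodes implies the corresponding conditional independence.
\end{definition}

This collects the d-separation requirements on the original, augmented and post-intervention graphs in one statement. Classical acyclic models satisfy it by the soundness of d-separation \cite{Pearl}. The formulation in \cite[Appendix~A]{GV} has a further condition on parentless observed nodes. It is vacuous for the graphs built in the proof of Theorem~\ref{thm:complete}, which have no such nodes.

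We need two known facts. The first is a case of \cite[Lemma~3.5]{GV}, and the second is standard.

\begin{lemma}\label{lem:cause}
In a causal model, $e\infl Y$ implies that $e$ is a cause of $Y$.
\end{lemma}
\begin{proof}
Suppose that $e$ is not a cause of $Y$, and let $Z$ be disjoint from $eY$. In $\cG^Z$, the parentless node $\iota_e$ has no directed path to $YZ$. Every path from it to $YZ$ thus has a collider, so $\iota_e$ is independent of $YZ$. Give $\iota_e$ and the $\iota_z$ with $z\in Z$ full support, and keep the rest idle. The independence then reads $P^Y_{eZ}=P^Y_Z$.
\end{proof}

\begin{lemma}\label{lem:walk}
If two distinct nodes are joined by an open walk given $Z$, they are joined by an open path given $Z$.
\end{lemma}
\begin{proof}
Suppose that a node $m$ occurs twice, and delete the part of the walk between the two occurrences. It suffices to show that the shorter walk is open. Only the junction at $m$ needs checking, and only if it is interior. If it is a non-collider, one of the two occurrences was a non-collider, so $m\notin Z$. If it is a collider and one of the occurrences was a collider, the condition is inherited. Otherwise the deleted part begins and ends with arrows pointing out of $m$. It then contains a collider, and the first such collider is reached from $m$ along forward arrows. Hence $m$ is in $Z$ or has a descendant in $Z$.
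\end{proof}

\section{Proofs of results}

\subsection{Proofs for Section~\ref{sec:signalling}}\label{app:4}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Lemma~\ref{lem:cause} gives $(1)\Rightarrow(2)$, and Lemma~\ref{lem:aut} gives $(2)\Rightarrow(3)$.

Assume (3). Let $\cG$ have an arrow $v\to w$ for all distinct $v\le w$, and one unobserved node $\Lambda$ with an arrow to every $v\in S$. Then $\le_\cG$ equals $\le$, and $\cG$ is acyclic if $\le$ is a partial order. We verify Definition~\ref{def:model}. Fix $I$ and the distributions of the $\iota_v$. Let $X,Y,Z$ be disjoint sets of observed and intervention nodes such that $X$ and $Y$ are d-separated given $Z$ in $\cG^I$.

\emph{Step 1: independent blocks.} Put
\[
R:=XYZ\cap(S\setminus I),\qquad D:=\{v\in S:v\le r\text{ for some }r\in R\}.
\]
Let $B_v:=\{\iota_v,v\}$ for $v\in I$, and $B_v:=\{\iota_v\}$ for $v\in S\setminus I$. In the first case $v=\iota_v$ with certainty. Consider the blocks
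\[
B:=R\cup\bigcup_{v\in D}B_v\qquad\text{and}\qquad B_v\quad(v\in S\setminus D).
\]
They are disjoint and cover $XYZ$.

Given all intervention variables, let $U$ be the set of nodes intervened on. The variables in $R\cap U$ equal their intervention values. Since $D$ is a down-set, it is autonomous, and so the distribution of $R\setminus U$ depends only on the interventions in $D$. The conditional distribution of $R$ therefore depends only on $(\iota_v)_{v\in D}$. As the $\iota_v$ are independent, the blocks are mutually independent.

It now suffices to show, for each block $B'$, that $X\cap B'$ and $Y\cap B'$ are independent given $Z\cap B'$. This is trivial for a block that misses $X$ or $Y$. A block $B_v$ is a single node or a pair of adjacent nodes, so by d-separation it does miss $X$ or $Y$.

\emph{Step 2: the block $B$.} Remove from $X$ and $Y$ every $\iota_v\in B$ with $v\in I\cap Z$. Such a variable is a copy of $v\in Z\cap B$, so its removal does not affect the required independence. We claim that $B$ now misses $X$ or $Y$.

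Every remaining $w\in B\cap XY$ has a directed path in $\cG^I$ to some $r\in R$ whose interior avoids $Z$. There are four cases.
\begin{itemize}
\item If $w\in R$, take the path of length zero.
\item If $w\in I\cap D$, take $w\to r$ for some $r\in R$ with $w\le r$.
\item If $w=\iota_v$ with $v\in R$, take $\iota_v\to v$.
\item If $w=\iota_v$ with $v\in D\setminus R$, take $\iota_v\to v\to r$ for some $r\in R$ with $v\le r$. Here $v\notin Z$. For $v\in I$ this follows from the removal above, and for $v\notin I$ from $v\notin R$.
\end{itemize}
All these arrows are present in $\cG^I$, because $r\notin I$. For the same reason $\Lambda\to r$ is present.

If $B$ still contained $x\in X$ and $y\in Y$, we would obtain a walk
\[
x\to\cdots\to r\leftarrow\Lambda\to r'\leftarrow\cdots\leftarrow y .
\]
Its interior non-colliders avoid $Z$, and its colliders lie in $R\subseteq XYZ$. Stop the walk at its first node in $Y$, and start it at the last node in $X$ before that. The interior of the resulting walk avoids $XY$, so its colliders lie in $Z$ and it is open. By Lemma~\ref{lem:walk}, this contradicts d-separation. The claim follows, and with it (1).
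\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $A\supsetneq\nu(Y)$ be autonomous. By maximality of $\nu(Y)$, there is a $v\in A\setminus\Phi_Y(A)$. Since $\nu(Y)=\Phi_Y(\nu(Y))\subseteq\Phi_Y(A)$, we have $v\notin\nu(Y)$. Neither $v$ nor any variable outside $A$ influences a subset of $A$. So $A\setminus v$ is autonomous by Lemma~\ref{lem:aut}, and it contains $\nu(Y)$. Starting from $S$, we can thus reach $\nu(Y)$ by deleting one variable at a time, passing only through autonomous sets. Place the deleted variables after $\nu(Y)$, in reverse order of deletion.

To order $\nu(Y)$ itself, take an acyclic explanation $\cG$ and a linear extension of $\le_\cG$. Its initial segments are down-sets of $\le_\cG$, hence autonomous by Theorem~\ref{thm:complete}. Their intersections with the autonomous set $\nu(Y)$ are again autonomous. Restricting this linear extension to $\nu(Y)$ completes the order.
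\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:parity}]
Intervene on a set $U$ disjoint from $Y$. The variables in $Y\setminus k_0$ are independent uniform bits. Suppose that $k_0\in Y$, and that some $v$ lies in $K\setminus Y$ or in $E\setminus(YU)$. Then $\lambda_v$ enters $k_0$ and no other variable of $Y$, so all of $Y$ is uniform. Hence $Y$ is uniform unless $K\subseteq Y$ and $E\subseteq YU$. In that remaining case, $Y$ is uniform subject to the single constraint $\bigoplus_{v\in EK}v=0$, with the variables of $E\cap U$ set to their intervention values.

If $X\cap E=\emptyset$, this description is the same for $U=Z$ and $U=XZ$. If $X\cap E\ne\emptyset$, then $E\not\subseteq YZ$ and $P^Y_Z$ is uniform. It then differs from $P^Y_{XZ}$ exactly when $K\subseteq Y$ and $E\subseteq XYZ$. For the last assertion of the lemma, take $X=e$ and $Z=E\setminus(Ye)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:spacetime}}\label{app:5}

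\begin{proof}[Proof of Lemma~\ref{lem:conical}]
$(1)\Rightarrow(2)$. Let $(K,a,b)$ be an exchange triple. Since $a\notin\cl(K)$, every subset of $Ka$ with joint future $\Fut(Ka)$ contains $a$. Thus $a\in\spann(Ka)$. But $a\notin Kb$, so $\spann(Ka)\ne\spann(Kb)$, contradicting conicality.

$(2)\Rightarrow(3)$. Suppose that $B\not\subseteq\cl(Y)$, and put $C:=\cl(YB)$. Choose a maximal closed set $K$ with $Y\subseteq K\subsetneq C$; the set $\cl(Y)$ is a candidate. For every $a\in C\setminus K$, maximality gives $\cl(Ka)=C$ and hence $\Fut(Ka)=\Fut(C)$. By (2), $C\setminus K$ consists of a single element $a$. We have $a\in B$, since otherwise $YB\subseteq K$ and so $C\subseteq K$. Now $YB\setminus a\subseteq K$, and the hypothesis gives $a\in\cl(K)=K$, a contradiction.

$(3)\Rightarrow(1)$. Let $\Fut(L_1)=\Fut(L_2)$ and put $L:=L_1L_2$, which has the same joint future. Define
\[
Y:=\{e\in L:e\notin\cl(L\setminus e)\}.
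\]
Applying (3) with $B=L\setminus Y$ gives $\Fut(Y)=\Fut(L)$. Every $L'\subseteq L$ with $\Fut(L')=\Fut(L)$ contains $Y$, because $e\in L\setminus L'$ implies $e\in\cl(L')\subseteq\cl(L\setminus e)$. So for $i=1,2$, the set $Y$ is the unique minimal subset of $L_i$ with joint future $\Fut(L_i)$. Hence $\spann(L_1)=Y=\spann(L_2)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:compat}}\label{app:6}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $\Delta$ denote the largest total variation distance between the values of two functions $P^Y_U$ and $P^Y_{U'}$. This is a metric. Choose $q\in\Fut(Y)\setminus\Fut(e)$ and put $A:=\Past(q)$. We claim that
\[
\Delta(P^Y_U,P^Y_{U\cap A})\le\varepsilon\qquad\text{for every }U\subseteq S\setminus Y.
\]
If the two functions differ, Lemma~\ref{lem:irr}(b) gives an \Irr1 relation $\aff{X'}Y{U\cap A}$ with $\emptyset\ne X'\subseteq U\setminus A$, whose strength is exactly this distance. The point $q$ lies in $\Fut(Y\cup(U\cap A))$ but not in $\Fut(X')$, so the hypothesis proves the claim. Applying it to $U=eZ$ and $U=Z$, as in \eqref{eq:key}, gives $\Delta(P^Y_{eZ},P^Y_Z)\le2\varepsilon$.

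For sharpness, take bits $y,e,z$ with $O(y)\prec O(e)\prec O(z)$. Let $e=z=0$ unless they are intervened on, and let $y=1$ with probability $\frac12+\varepsilon z(2e-1)$. Every affects relation $\aff XYZ$ of this model has $y\in Y$. If $\Fut(YZ)\not\subseteq\Fut(X)$, then $z\notin YZ$. In that case $y$ is uniform under $\doo(Z)$ and within $\varepsilon$ of uniform under $\doo(XZ)$, while $e$, if it belongs to $Y$, equals $0$ under both. So the hypothesis holds. However, $\aff eyz$ has strength $2\varepsilon$, attained at $e=z=1$, and $\Fut(y)\not\subseteq\Fut(e)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Assume (c). In any explanation, the down-set generated by $Y$ is autonomous by Theorem~\ref{thm:complete}. It therefore contains $\mu(Y)$, which proves (a). In any compatible embedding and for any $q\in\Fut(Y)$, the set $\Past(q)$ contains $Y$ and is autonomous by Theorem~\ref{thm:main}. It therefore contains $\mu(Y)$, which proves (b).

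Now let $e\notin\mu(Y)$. Define $h:S\to\{0,1\}$ to be $0$ on $\mu(Y)$ and $1$ elsewhere. The preorder given by $h(v)\le h(w)$ has the down-sets $\emptyset$, $\mu(Y)$ and $S$, all of which are autonomous. Theorem~\ref{thm:complete} provides an explanation in which $e$ is not a cause of $Y$, so (a) fails. The map $h$ is also an embedding in the chain $0\prec1$. It is compatible by Theorem~\ref{thm:main}(iv), and $0\in\Fut(Y)\setminus\Fut(e)$. So (b) fails.

Finally, suppose that $O:S\to\cT$ is compatible and non-degenerate. Adjoin a greatest element $\top$ to $\cT$; its past is $S$. Embed $v\mapsto(O(v),h(v))$ in $(\cT\cup\{\top\})\times\{0,1\}$ with the product order. This embedding is non-degenerate. It is compatible, since the past of each point is an intersection of two autonomous sets. The point $(\top,0)$ lies in $\Fut(Y)\setminus\Fut(e)$, so the restricted form of (b) fails too.
\end{proof}

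\begin{proof}[Proof of Theorem~\ref{thm:acyclic}]
Put $B:=\nu(Y)\setminus Y$. Since $\nu(Y)=YB$ is a fixed point of $\Phi_Y$, each $v\in B$ influences a subset of $YB\setminus v$.

$(d)\Rightarrow(a)$. By Lemma~\ref{lem:cause}, each $v\in B$ is a cause of another element of $YB$. Start at $e$ and repeat this step as long as the current variable is in $B$. In an acyclic graph no variable can recur, so the sequence reaches $Y$.

$(d)\Rightarrow(b)$. By Theorem~\ref{thm:main}(iii), $v\in\cl(YB\setminus v)$ for all $v\in B$. Lemma~\ref{lem:conical}(3) gives $B\subseteq\cl(Y)$.

$(b)\Rightarrow(c)$. The embeddings in (c) are conical \cite[Lemma~5.4]{GV}.

It remains to show that (a) and (c) both fail when $e\notin\nu(Y)$. In the total order of Lemma~\ref{lem:chain}, $e$ comes after every element of $Y$. Theorem~\ref{thm:complete} turns this order into an acyclic explanation in which $e$ is not a cause of $Y$. Next, place the variables in this order at distinct points of a time-like line. Every $\Past(q)$ is an initial segment, so the embedding is compatible by Theorem~\ref{thm:main}(iv). The location of the last element of $Y$ lies in $\Fut(Y)\setminus\Fut(e)$.
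\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:role}]
Assume (1). Then (2) follows from Theorem~\ref{thm:acyclic}.

For (3), let $\aff XYZ$ be \Irr1 and \Irr3 in a compatible list. For each $e\in XZ$, the list contains a relation $\aff eY{Z'}$ with $Z'\subseteq XZ\setminus e$. Such a relation is \Irr1, so compatibility gives $e\in\cl(YXZ\setminus e)$. Lemma~\ref{lem:conical}(3) with $B=XZ$ yields \eqref{eq:main}.

For (4), let $\aff XYZ$ be \Irr1. The relations $\aff eY{XZ\setminus e}$ give $e\in\cl(YZX\setminus e)$ for all $e\in X$. Lemma~\ref{lem:conical}(3), applied to the sets $YZ$ and $X$, yields $\Fut(YZ)\subseteq\Fut(X)$.

Now suppose that (1) fails. By Lemma~\ref{lem:conical} there is an exchange triple $(K,a,b)$. Thus $K\ne\emptyset$ and
\begin{equation}\label{eq:triple}
\Fut(Kb)\subseteq\Fut(a),\qquad\Fut(Ka)\subseteq\Fut(b),\qquad\Fut(K)\not\subseteq\Fut(a).
\end{equation}

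The acyclic model of Example~\ref{ex:two} is compatible, by \eqref{eq:triple} and Theorem~\ref{thm:main}(iii). It has $a\in\nu(K)$, so by Theorem~\ref{thm:acyclic}, $a$ is a cause of $K$ in every acyclic explanation. Hence (2) fails.

The list consisting of $\aff aKb$ and $\aff bKa$ is compatible by \eqref{eq:triple}. Both of its relations are \Irr1 and \Irr3, and they violate \eqref{eq:main}. Hence (3) fails.

Finally, consider $\Pi(ab;K)$. By Lemma~\ref{lem:parity}, a relation $\aff XYZ$ with $|X|=1$ has either $X=a$ and $Kb\subseteq YZ$, or $X=b$ and $Ka\subseteq YZ$. All these relations satisfy $\Fut(YZ)\subseteq\Fut(X)$ by \eqref{eq:triple}. But $a\infl K$ and $\Fut(K)\not\subseteq\Fut(a)$, so the model is not compatible, by Theorem~\ref{thm:main}. Hence (4) fails.
\end{proof}

\end{document}
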